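# Feedback through timing alone: tight work bounds for overdamped information engines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback controller usually selects the potential acting on a Brownian system. We ask how much work it can extract if it selects only the time until its next measurement. We study overdamped systems at temperature $T$, in any dimension with periodic boundary conditions, with finitely many potentials and waiting times and with forces held fixed between measurements. If the potentials are drawn without feedback, a steadily running engine that consumes Markovian information $\Delta_{\rm m}I\ge0$ per measurement extracts at most $k_BT(1-e^{-\Delta_{\rm m}I})$ on average. Its work per measurement therefore stays below $k_BT$, however much information it uses. Error-free controllers obey a stronger bound, also explicit. For cycles that start in equilibrium and follow a prescribed sequence of forces, we bound the whole work distribution. All three bounds allow a non-conservative load, and all three are approached arbitrarily closely by a particle in a logarithmic trap.

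---

Information engines turn thermal fluctuations into work by acting on the outcome of measurements [1,2]. In a standard arrangement, a Brownian particle is observed at regular intervals, and each observation decides which potential is applied next. The second law then acquires an information term, which limits the work delivered.

Several such terms are available, among them the transfer entropy [2] and the correction by unavailable information [3]. For overdamped dynamics, Ruiz-Pino and Prados [4] bounded the work per measurement by $k_BT\Delta_{\rm m}I$, where $\Delta_{\rm m}I$ is the jump in the mutual information between the particle and the current control value. They proved that this Markovian bound improves on the transfer entropy bound. The comparison has since been extended to underdamped engines [5]. In both works, the interval between measurements is a fixed parameter.

Time can also be a control variable. Measurement schedules have been optimised for harmonic traps, where they can be computed in advance [6]. Continuous and gambling demons monitor the system and act when a chosen event occurs [7,8]. For protocols triggered at such a stopping time, Neri bounded the work by the entropy of that time, and the work can be arbitrarily large [9]. Between these cases lies a simple controller. It looks once, sets a timer according to what it saw, and learns nothing more until the timer expires. Its settings can carry any amount of information, so the bounds above suggest no universal ceiling on its work.

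This Letter shows that the ceiling exists for overdamped systems and equals $k_BT$ per measurement. We determine the optimal relation between work and Markovian information when feedback acts only on the timer, both for arbitrary and for error-free measurements. We also obtain an optimal bound on the work distribution. One family of engines establishes the tightness of all three results.

*Markovian framework with a timer–* We take $k_BT$ and the friction coefficient equal to one. The position $x$ lies in a $d$-dimensional cube with periodic boundary conditions. It performs overdamped Brownian motion under the force $F(x,c)=-\partial_xV(x,c)+f$, where the potentials are Lipschitz and the load $f$ is constant. Detailed balance is broken if $f\neq0$.

At time $t_n$, the controller draws a potential label $c_n$ and a waiting time $\tau_n>0$ from a distribution $\Theta(c,\tau|x_n)$, with $x_n=x(t_n)$. The force $F(x,c_n)$ then acts until the next measurement, at $t_{n+1}=t_n+\tau_n$. We call this interval a *stage*. Both $c$ and $\tau$ take finitely many values, and their numbers will not enter the bounds. A single value of $\tau$ gives back the setting of Ref. [4].

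We say that the feedback is *timing-only* if

$$
\Theta(c,\tau|x)=P(c)\,\Theta(\tau|x,c), \tag{1}
$$

so that the potential is selected in open loop. The timer is *error-free* if $\tau$ is a function of $(x,c)$.

The positions $x_n$ form a Markov chain whose transition density is bounded above and away from zero. The chain thus has a unique stationary law, with a bounded density. Averages refer to this steady regime and are taken per measurement, unless otherwise stated.

*Energy and information balance–* The heat absorbed from the bath in a stage is $Q=-\int F\circ dx$. The work $W$ done on the system includes the contribution of the load and that of switching the potential. In the steady regime, $\langle W\rangle=-\langle Q\rangle$.

Our main tool is microscopic reversibility [10]. Let $E_x$ denote the average over trajectories $\omega$ of a given duration that start at $x$, with $c$ fixed, and let $\omega^\dagger$ be the time reverse of $\omega$. For every functional $\Phi\geq 0$,

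$$
\int dx\,E_x\big[e^{Q(\omega)}\Phi(\omega)\big]=\int dx\,E_x\big[\Phi(\omega^\dagger)\big],\qquad Q(\omega^\dagger)=-Q(\omega). \tag{2}
$$

We write $S$ for Shannon entropy and $I$ for mutual information. The Markovian information of the enlarged control variable is $\Delta_{\rm m}I=I(x_n;c_n,\tau_n)-I(x_{n+1};c_n,\tau_n)$. The chain rule splits it as $\Delta_{\rm m}I=\Delta_{\rm m}I_c+\Delta_{\rm m}I_\tau$, with

$$
\begin{aligned}
\Delta_{\rm m}I_c&=I(x_n;c_n)-I(x_{n+1};c_n),\\
\Delta_{\rm m}I_\tau&=I(x_n;\tau_n|c_n)-I(x_{n+1};\tau_n|c_n).
\end{aligned} \tag{3}
$$

The entropy balance of Ref. [4] gives $-\langle W\rangle\le\Delta_{\rm m}I_c+\Delta_{\rm m}I_\tau$, which assigns the same value to both kinds of information.

*Bounds for the average work–* Information spent on timing is in fact worth less. For every $\Theta$,

$$
\boxed{-\langle W\rangle\le\Delta_{\rm m}I_c+1-e^{-\Delta_{\rm m}I_\tau}.} \tag{4}
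$$

This is the first main result. It strictly improves the Markovian bound whenever $\Delta_{\rm m}I_\tau\ne0$.

The second main result concerns error-free timers, for which $\Delta_{\rm m}I_\tau\ge0$. They obey

$$
-\langle W\rangle\le\Delta_{\rm m}I_c+\Psi(\Delta_{\rm m}I_\tau), \tag{5}
$$

where $\Psi$ is defined parametrically, for $\nu\ge0$, by

$$
\Psi\big(s(\nu)\big)=\nu\ln(1+1/\nu),\qquad s(\nu)=(\nu+1)\ln(\nu+1)-\nu\ln\nu. \tag{6}
$$

These are the thermal energy and the entropy of a Planck oscillator with occupation $\nu$ and level spacing $\delta=\ln(1+1/\nu)$. Differentiation gives $\Psi'=1-(1-e^{-\delta})/\delta$. This slope lies in $(0,1)$ and decreases with $\nu$, so $\Psi$ is increasing and concave.

For timing-only feedback, $\Delta_{\rm m}I_c=-I(x_{n+1};c_n)\le0$. No work is extracted if $\Delta_{\rm m}I<0$. At fixed $\Delta_{\rm m}I\ge0$, the right-hand sides of Eqs. (4) and (5) increase with $\Delta_{\rm m}I_c$ throughout $\Delta_{\rm m}I_c\le0$. Hence

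$$
-\langle W\rangle\le
\begin{cases}
1-e^{-\Delta_{\rm m}I}, & \text{any timer},\\[2pt]
\Psi(\Delta_{\rm m}I), & \text{error-free timer},
\end{cases}
\qquad \text{timing-only},\ \ \Delta_{\rm m}I\ge0. \tag{7}
$$

Both curves will be shown to be tight at every point. For example, one bit per measurement is worth $0.69\,k_BT$ according to the Markovian bound. If it is spent on timing, its optimal value is $0.5\,k_BT$, or about $0.44\,k_BT$ for an error-free timer.

*Derivation–* Consider one stage with $c$ fixed, which takes the particle from $x$ to $x'$. Order the waiting times of positive probability as $\tau^{(1)}>\dots>\tau^{(k)}$. Let $p_i(x)$ be the joint density of the initial position and the setting $i$, which may be any bounded density. Define

$$
A=\langle Q\rangle+S(x)-S(x'),\qquad J=I(x;i)-I(x';i).
$$

We prove that

$$
A\le1-e^{-J},\qquad\text{and}\qquad A\le\Psi(J)\ \text{ if $i$ is a function of $x$}. \tag{8}
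$$

In the steady regime $S(x_n)=S(x_{n+1})$, so the averages of $A$ and $J$ over $c$ are $\langle Q\rangle-\Delta_{\rm m}I_c$ and $\Delta_{\rm m}I_\tau$. Equations (4) and (5) then follow from Eq. (8) by concavity.

The first step is to fold the stage at its midpoint. The idea comes from Rota's treatment of reversible Markov operators [11], and a related half-time argument appears in Ref. [12]. Put $\theta=\tau^{(1)}/2$ and $r_i=\theta-\tau^{(i)}/2$, so that $0=r_1<\dots<r_k<\theta$. Consider auxiliary trajectories $\omega=(z_r)_{0\le r\le\theta}$ with the reference measure $\int dz\,E_z$, and let $Q_r$ be the heat absorbed up to time $r$. Let $m_i$ be the result of evolving $p_i$ for a time $\tau^{(i)}/2$. Define

$$
\varphi_i=e^{Q_\theta}p_i(z_\theta),\qquad \psi_i=e^{Q_{r_i}}m_i(z_{r_i}),\qquad \varphi=\sum_i\varphi_i,\qquad\psi=\sum_i\psi_i. \tag{9}
$$

By Eq. (2), $\varphi_i$ and $\psi_i$ are the densities of two probability laws for $(i,\omega)$, which we call $\mathsf P$ and $\mathsf R$. All averages below are finite, because the $p_i$ are bounded, the $m_i$ are bounded above and away from zero, and the heat has all exponential moments. The two laws have three properties.

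(a) Under $\mathsf P$, the pair $(i,z_\theta)$ is distributed as $(i,x)$. Given this pair, $\omega^\dagger$ is an ordinary trajectory starting at $z_\theta$. This is Eq. (2).

(b) The laws $\mathsf P$ and $\mathsf R$ agree on $i$ together with the trajectory up to time $r_i$. Indeed, Eq. (2) and the Markov property show that $\psi_i$ is the conditional expectation of $\varphi_i$ given that part of the trajectory.

(c) Under $\mathsf R$, the motion after $r_i$ is ordinary, since $\psi_i$ does not depend on it. By (a) and (b), it starts from the density $m_i$. It lasts $\tau^{(i)}/2$, so $(i,z_\theta)$ is distributed as $(i,x')$.

The first half of the stage is therefore the piece from $\theta$ back to $r_i$ under $\mathsf P$. The second half is the piece from $r_i$ to $\theta$ under $\mathsf R$. Adding their heats and using (b),

$$
\langle Q\rangle=\langle Q_{r_i}-Q_\theta\rangle_{\mathsf P}+\langle Q_\theta-Q_{r_i}\rangle_{\mathsf R}=\langle Q_\theta\rangle_{\mathsf R}-\langle Q_\theta\rangle_{\mathsf P}.
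$$

Property (a) gives $\langle\ln\varphi\rangle_{\mathsf P}=\langle Q_\theta\rangle_{\mathsf P}-S(x)$. If $q$ is the density of $x'$, then $e^{Q_\theta}q(z_\theta)$ is a normalised density on trajectories, by Eq. (2). Gibbs' inequality and (c) thus give $\langle\ln\psi\rangle_{\mathsf R}\ge\langle Q_\theta\rangle_{\mathsf R}-S(x')$. Consequently,

$$
A\le A'\equiv\langle\ln\psi\rangle_{\mathsf R}-\langle\ln\varphi\rangle_{\mathsf P}. \tag{10}
$$

The mutual information between $i$ and $\omega$ equals $I(x;i)$ under $\mathsf P$, by (a). Under $\mathsf R$ it is at least $I(x';i)$, by (c). Since $i$ has the same distribution under both laws,

$$
J\ge J'\equiv\Big\langle\ln\frac{\varphi_i}{\varphi}\Big\rangle_{\mathsf P}-\Big\langle\ln\frac{\psi_i}{\psi}\Big\rangle_{\mathsf R}. \tag{11}
$$

The second step uses the fact that waiting times are ordered. Take an independent variable $U$, uniform on $(0,1)$, and set

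$$
a=\psi_1+\dots+\psi_{i-1}+U\psi_i,\qquad \zeta=\ln(\psi/a)>0. \tag{12}
$$

Because the $r_i$ increase, the pair $(a,\psi_i)$ depends on the trajectory only up to $r_i$. By (b), it has the same distribution under $\mathsf P$ and $\mathsf R$. Under $\mathsf R$ and given $\omega$, the index $i$ has probability $\psi_i/\psi$, so $a$ is uniform on $(0,\psi)$. It follows that

$$
\langle\ln\psi\rangle_{\mathsf R}=1+\langle\ln a\rangle_{\mathsf R}=1+\langle\ln a\rangle_{\mathsf P}.
$$

We insert this in Eqs. (10) and (11), together with $\langle\ln\psi_i\rangle_{\mathsf R}=\langle\ln\psi_i\rangle_{\mathsf P}$ and Gibbs' inequality $\langle\ln(\psi/\varphi)\rangle_{\mathsf P}\le0$. The result is

$$
A'=1+\Big\langle\ln\frac a\varphi\Big\rangle_{\mathsf P}\le1-\langle\zeta\rangle_{\mathsf P},\qquad
J'=1+\Big\langle\ln\frac{\varphi_i\,a}{\varphi\,\psi_i}\Big\rangle_{\mathsf P}. \tag{13}
$$

Under $\mathsf P$ and given $\omega$, the variable $a$ has density $\varphi_i/(\varphi\psi_i)$ on the $i$th of the disjoint intervals in Eq. (12). The conditional density of $\zeta$ is then $\varphi_ia/(\varphi\psi_i)$, so $1-J'$ is the conditional entropy of $\zeta$. Among positive variables with a given mean, the exponential has the largest entropy [13]. Therefore

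$$
1-J'=S(\zeta|\omega)\le1+\ln\langle\zeta\rangle_{\mathsf P}.
$$

Combining this with Eqs. (10), (11) and (13) gives $A\le1-\langle\zeta\rangle_{\mathsf P}\le1-e^{-J'}\le1-e^{-J}$.

If $i$ is a function of $x$, then $\varphi_i=\varphi$ almost surely under $\mathsf P$. Put $\nu=(\psi_1+\dots+\psi_{i-1})/\psi_i$, so that $a=(\nu+U)\psi_i$ and $\psi\ge(\nu+1)\psi_i$. Since $\int_0^1du\,\ln(\nu+u)=s(\nu)-1$, Eq. (13) yields

$$
J'=\langle s(\nu)\rangle_{\mathsf P},\qquad A'\le\langle s(\nu)-\ln(\nu+1)\rangle_{\mathsf P}=\big\langle\Psi(s(\nu))\big\rangle_{\mathsf P}.
$$

Concavity and monotonicity give $A\le\Psi(J')\le\Psi(J)$. This completes the proof of Eq. (8).

*Bound for the work distribution–* We now turn from the steady regime to a finite cycle. The particle starts from the canonical distribution of a potential $V_0$. It goes through a prescribed finite sequence of force fields of the above type, and the potential is finally reset to $V_0$. In $N$ of the stages, the controller chooses the duration from a finite set when the stage begins. Its rule may be noisy and may use the entire past. Any other stages have prescribed durations.

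Let $W$ be the total work in the cycle. Let $\xi_0,\dots,\xi_N$ be exponential variables of unit mean, independent of each other and of the engine. The third main result is that, for every $w$,

$$
\boxed{\operatorname{Prob}(\xi_0-W\ge w)\le\operatorname{Prob}(\xi_0+\xi_1+\dots+\xi_N\ge w).} \tag{14}
$$

The proof is in the End Matter. After smoothing by $\xi_0$, the extracted work is dominated by one exponential variable for each use of the timer. In particular, for $0\le\alpha<1$ and $w\ge0$,

$$
-\langle W\rangle\le N,\qquad\langle e^{-\alpha W}\rangle\le(1-\alpha)^{-N},\qquad\operatorname{Prob}(-W\ge w)\le e^{-w}\sum_{j=0}^N\frac{w^j}{j!}. \tag{15}
$$

For $N=0$, the last inequality is the familiar $e^{-w}$ bound on violations of the second law [10]. Timing feedback multiplies it by a polynomial that does not depend on the resolution of the timer.

*Application to a logarithmic trap–* Take the ring $x\in[-1,1]$ with $f=0$, and the two potentials

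$$
V(x,c)=(c\,\delta-M)\,y(x),\qquad y(x)=\min\Big\{L,\frac1M\ln\frac1{|x|}\Big\},\qquad c=0,1. \tag{16}
$$

Here $\delta>0$, $M$ is large and $L$ is a large integer. Outside a small flat core, $V=(1-c\delta/M)\ln|x|$. The level $y$ grows towards the centre of the trap. The timer has the settings

$$
\tau^{(l)}=M^2e^{-2Ml},\qquad l=0,\dots,L-1.
$$

In a time $\tau^{(l)}$, the particle equilibrates over the region $y\ge l$ but hardly leaves it. The precise statement, proved in the End Matter, is as follows.

*Relaxation property.* Fix $L$ and $\delta$. As $M\to\infty$, the distribution of $y$ after a time $\tau^{(l)}$ converges in total variation to the density proportional to $e^{-c\delta y}$ on $[l,L]$. The convergence is uniform over starting points with $y\ge l$.

The controller reads the integer level $j=\min(\lfloor y\rfloor,L-1)$. With a small probability $\epsilon$, independent of $x$, it applies $c=0$ and $l=0$, which spreads $y$ uniformly. Otherwise it applies $c=1$ and

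$$
l=\max(j-G,0). \tag{17}
$$

The reading error $G$ is an independent geometric variable on $\{0,1,\dots\}$ with mean $\nu'$. This feedback is timing-only, and it is error-free for $\nu'=0$. In that case the particle cannot fall below its current level before the next measurement, but it can rise.

Set $\nu=1/(e^\delta-1)$, and take the limits $M\to\infty$, $L\to\infty$ and $\epsilon\to0$ in this order. We show in the End Matter that

$$
-\langle W\rangle\to\delta\,(\nu-\nu'),\qquad\Delta_{\rm m}I_c\to0,\qquad\limsup\Delta_{\rm m}I_\tau\le s(\nu)-s(\nu'). \tag{18}
$$

For $\nu'=0$, the extracted work tends to $\Psi(s(\nu))$, and Eq. (5) forces $\Delta_{\rm m}I\to s(\nu)$. Every point of the error-free curve is thus approached.

Next, fix any real $J$, put $\nu'=e^{-J}\nu$, and let $\nu\to\infty$. Then $\delta\nu\to1$ and $s(\nu)-s(\nu')\to J$. The extracted work tends to $1-e^{-J}$, and Eq. (4) forces $\Delta_{\rm m}I\to J$. Both bounds in Eq. (7) are therefore optimal, and the supremum of the work per measurement over timing-only engines is exactly $k_BT$.

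Finally, start in equilibrium with $c=0$, run $N$ error-free stages with $c=1$, and return to $c=0$. The extracted work is $-W=\delta(y_N-y_0)$. As $M\to\infty$, $y_0$ becomes uniform on $[0,L]$, so the cutoff at $L$ has a vanishing effect when $L\to\infty$. The variables $\delta(y_{n+1}-j_n)$ then become independent unit exponentials, and their sum differs from $-W$ by at most $N\delta$. Letting $\delta\to0$, we find that $-W$ converges in distribution to $\xi_1+\dots+\xi_N$. Equation (14) is thus optimal for all $w$ simultaneously.

*Discussion–* The logarithmic trap explains the value of the ceiling. A longer wait lets the particle explore everything that a shorter wait would, so the options of the controller are nested. At best, it confines the particle to the smallest of these regions that contains it. The particle equilibrates there, and the next region is smaller in Gibbs weight by a uniformly distributed factor $U$. The free energy gained, $-\ln U$, is exponential with mean $k_BT$.

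This constant has a classical counterpart. For non-negative variables and nested conditional expectations, $\|\sum_i\psi_i\|_p\le p\|\sum_i\varphi_i\|_p$ [14]. Differentiating at $p=1$ gives $A'\le1$. The entropy argument based on Eq. (12) supplies the dependence on the information, and with it the optimal curves. The extremal role of the exponential distribution recalls the theory of timing channels [15].

Equation (8) also constrains dissipation. The average entropy produced in a stage is $\Sigma=J-A$, so $\Sigma\ge e^{-J}-1+J$. Suppose that the duration $\tau$ is random but independent of the initial position. Then $J=-I(x';\tau)$, and

$$
\Sigma\ge e^{I(x';\tau)}-1-I(x';\tau). \tag{19}
$$

A system of our class that serves as a stopwatch must produce entropy exponentially in the information it displays about the elapsed time.

Our assumptions matter in two ways. First, the duration must be chosen when the stage begins, since a detector that ends the stage at a first-passage time can yield unbounded work [9]. Second, the dynamics must satisfy Eq. (2) without reversal of momenta. For a frictionless harmonic oscillator in a canonical state, $k$ waiting times can rotate $k$ equal sectors of phase space onto a single one. This gives $A=J=\ln k$, in violation of Eq. (8).

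The optimal engines use waiting times that span many orders of magnitude, and our results concern work per measurement. The optimal power for a limited range of waiting times remains open. So does the tightness of Eq. (4) when the potential is also under feedback.

## End Matter

*Proof of the bound for the work distribution–* We combine Rota's construction [11] with the classical bound on the maximum of a martingale [16,17], in a space that also records the heat.

Enlarge the state to $Z=(x,\eta)$, where $\eta\in\mathbb R$ increases by the heat absorbed and is unchanged when the force is switched. For a given force, define

$$
\mathcal K_th(x,\eta)=E_x\big[h(x_t,\eta+Q_t)\big],\qquad d\lambda=\frac{e^{-\eta}\,dx\,d\eta}{\int dx\,e^{-V_0(x)}}.
$$

The substitution $\eta'=\eta+Q_t$, followed by Eq. (2), gives $\int g\,\mathcal K_th\,d\lambda=\int h\,\mathcal K_tg\,d\lambda$ for $g,h\ge0$. Every stage is therefore reversible with respect to the same measure $\lambda$, and leaves it invariant.

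For an integrable $h\ge0$, set

$$
\Lambda_h(v)=\sup\Big\{\int gh\,d\lambda:\ 0\le g\le1,\ \int g\,d\lambda\le v\Big\}.
$$

This function is concave and vanishes at $v=0$, so $\Lambda_h(v)/v$ is non-increasing. If $g$ is admissible, so is $\mathcal K_tg$, and hence $\Lambda_{\mathcal K_th}\le\Lambda_h$. For $h^*=\max_i\mathcal K_{\tau^{(i)}}h$, we claim that

$$
\Lambda_{h^*}(v)\le\int_0^v\frac{\Lambda_h(u)}u\,du. \tag{20}
$$

Take $\theta$ and $r_i$ as in the main text. Let $\mathbb E$ denote integration over trajectories $(Z_r)_{0\le r\le\theta}$ started from $\lambda$. The variables $Y_i=(\mathcal K_{\tau^{(i)}/2}h)(Z_{r_i})$ are the conditional expectations of $h(Z_\theta)$ at the times $r_i$, so they form a martingale. Put $Y^*=\max_iY_i$.

Split an admissible $g$ as $\sum_ig_i$, according to the first index that attains the maximum in $h^*$. Reversibility and invariance give

$$
\int gh^*d\lambda=\sum_i\int(\mathcal K_{\tau^{(i)}/2}\,g_i)(\mathcal K_{\tau^{(i)}/2}\,h)\,d\lambda=\sum_i\mathbb E[g_i(Z_\theta)Y_i]\le\mathbb E[g(Z_\theta)Y^*].
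$$

Let $u(b)$ be the measure of the event $Y^*\ge b$, for $b>0$. Doob's inequality [16], applied at each starting point and then integrated, gives

$$
b\,u(b)\le\mathbb E\big[h(Z_\theta)\mathbf 1_{Y^*\ge b}\big]\le\Lambda_h(u(b)).
$$

The second step uses the conditional probability of that event given $Z_\theta$ as a test function. It follows that $b\le\Lambda_h(u)/u$ whenever $0<u\le u(b)$. Therefore

$$
\mathbb E[g(Z_\theta)Y^*]\le\int_0^\infty db\,\min\{v,u(b)\}\le\int_0^vdu\int_0^\infty db\;\mathbf 1_{b\le\Lambda_h(u)/u},
$$

which proves Eq. (20).

Now begin with the indicator $h$ of the set $\{\eta-V_0(x)\ge w\}$. This set has measure $e^{-w}$, so

$$
\Lambda_h(v)=\min(v,e^{-w})=v\operatorname{Prob}(\xi_0\ge w+\ln v).
$$

Go backwards through the cycle. Replace $h$ by $\mathcal K_th$ at each stage of prescribed duration, and by $h^*$ at each timed stage. By backward induction, the resulting function $h_0$ bounds the probability of ending in the above set, for every control rule.

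The substitution $u=ve^{-\xi}$ shows that each application of Eq. (20) adds one independent unit exponential to $\xi_0$. Hence

$$
\Lambda_{h_0}(1)\le\operatorname{Prob}(\xi_0+\dots+\xi_N\ge w).
$$

Finally, take $g=\mathbf 1_{\eta\ge V_0(x)}$, which has unit integral. Under the initial law $g\,d\lambda$, the position is canonical and $\eta-V_0(x)$ is an independent unit exponential, which we identify with $\xi_0$. By the first law, $\eta-V_0(x)=\xi_0-W$ at the end of the cycle. Thus $\operatorname{Prob}(\xi_0-W\ge w)\le\int gh_0\,d\lambda\le\Lambda_{h_0}(1)$, which is Eq. (14).

*Relaxation in the logarithmic trap–* Fix $c$ and $l$. Write $\rho=e^{-Ml}$, $t=M^2\rho^2$ and $B=[-\rho,\rho]=\{y\ge l\}$. Constants $C$ depend only on $L$ and $\delta$.

The invariant weight $\pi(x)=e^{-V(x,c)}/(2M)$ gives $y$ the density $e^{-c\delta y}$ on $[0,L)$, plus an atom of mass at most $1/M$ at $L$. Its total mass is at most $C$, and $\pi(B)\ge1/C$. Moreover, $\pi(x)\le1/(2M|x|)$ everywhere, and $\pi(x)\ge1/(CM\rho)$ on $B$.

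The operator $K_tg(x)=E_x[g(x_t)]$ is self-adjoint in $L^2(\pi)$, with Dirichlet form $\mathcal E(g)=\int dx\,\pi\,(g')^2$. The spectral theorem gives

$$
\mathcal E(K_tg)\le\|g\|^2/t,\qquad\|K_tg-g\|^2\le t\,\mathcal E(g). \tag{21}
$$

Let $|g|\le1$. By the first inequality and Cauchy–Schwarz, the oscillation of the continuous function $K_tg$ on $B$ is at most

$$
\Big[\mathcal E(K_tg)\int_B\frac{dx}\pi\Big]^{1/2}\le\Big[\frac{CM\rho^2}t\Big]^{1/2}\le CM^{-1/2}. \tag{22}
$$

To identify its nearly constant value, we introduce a cutoff $\chi$. For $l=0$, take $\chi=1$. For $l\ge1$, let $\chi=1$ for $|x|\le M\rho$, and let it fall linearly to zero at $|x|=2M\rho<1$. The upper bound on $\pi$ gives

$$
t\,\mathcal E(\chi)\le1/M,\qquad\int dx\,\pi\,|\chi-\mathbf 1_B|\le\ln(2M)/M.
$$

By self-adjointness and the second inequality in Eq. (21),

$$
\Big|\int dx\,\pi\chi\,(K_tg-g)\Big|\le\|K_t\chi-\chi\|\,\|g\|\le CM^{-1/2}.
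$$

Replacing $\chi$ by $\mathbf 1_B$ and using Eq. (22), we obtain

$$
\sup_{x\in B}\Big|K_tg(x)-\frac1{\pi(B)}\int_Bdx'\,\pi g\Big|\le CM^{-1/2}.
$$

This holds uniformly in $|g|\le1$, which proves the relaxation property.

*Steady regime of the logarithmic engine–* As $M\to\infty$, the transition law of $y_n$ converges uniformly to that of the following chain. With probability $\epsilon$, the level is reset to a uniform point of $[0,L]$. Otherwise, $y_{n+1}-l_n$ is exponential with rate $\delta$, conditioned on $y_{n+1}<L$. This chain contracts total variation by a factor $1-\epsilon$. The stationary law of $(y_n,c_n,l_n,y_{n+1})$ therefore converges as well.

The work done at a measurement is $\delta(c_{n+1}-c_n)y_{n+1}$. By stationarity,

$$
-\langle W\rangle=\delta\,\langle c_n(y_{n+1}-y_n)\rangle. \tag{23}
$$

The quantity averaged is bounded, so this expression passes to the limit $M\to\infty$.

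In the limiting chain, the number of steps since the last reset is geometric. The displacement in each of these steps has exponential tails, uniformly in $L$. Since the reset is uniform, the probability that $y_n$ lies within any fixed distance of $0$ or $L$ vanishes as $L\to\infty$.

Conditionally on $c_n=1$, the variables $j_n-l_n$ and $j_{n+1}-l_n$ then converge to geometric variables with means $\nu'$ and $\nu$. Each is stochastically smaller than its limit, so the means converge too. The fractional part of $y$ has the same distribution after every stage with $c=1$. Fractional parts thus contribute to Eq. (23) only when $c_{n-1}=0$, and by at most $\delta\epsilon$ in total. This proves the first limit in Eq. (18).

The second limit follows from $|\Delta_{\rm m}I_c|\le S(c)$, which vanishes as $\epsilon\to0$.

For the third, note that the setting is fixed when $c_n=0$. With all entropies conditioned on $c_n=1$,

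$$
\frac{\Delta_{\rm m}I_\tau}{1-\epsilon}=S(l_n|x_{n+1})-S(l_n|x_n)\le S(j_{n+1}-l_n)-S(l_n|j_n).
$$

The right-hand side involves only finite alphabets, so it converges as $M\to\infty$. In that limit, $j_{n+1}-l_n$ is a non-negative integer with mean at most $\nu$. Its entropy is at most the geometric value $s(\nu)$ [13]. Given $j_n=j$, the entropy of $l_n$ is that of $\min(G,j)$, which increases to $s(\nu')$ as $j\to\infty$. Since $j_n\to\infty$ in probability as $L\to\infty$, we have $S(l_n|j_n)\to s(\nu')$. This completes the proof of Eq. (18).
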